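\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\res{\operatorname{res}}
\newcommand\Nbox{N_{\mathrm{box}}}
\newcommand\Njoint{N_{\mathrm{joint}}}
\newcommand\Nsplit{N_{\mathrm{split}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Lower bounds for the global solution of duality-based reformulations of bilevel problems with a strongly convex lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilevel problem with a convex lower level can be turned into a single-level problem through the lower-level Karush--Kuhn--Tucker (KKT) conditions or through the Lagrange, Wolfe, or Mond--Weir dual. Dempe and Mehlitz found the same qualitative defects in all four reformulations and asked whether the duality-based ones are computationally preferable. We separate them by the cost of certifying global optimality to accuracy $\eps$.

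Let the data be smooth and the lower-level objective strongly convex. Let the global minimizer be unique and nondegenerate, with the $n$ upper-level variables interior to their bounds. Suppose that the leader would gain to first order by moving the follower's variable along the active constraints. For every such instance, a certificate based on values, gradients, and a strict bound on second derivatives needs $\Theta(\eps^{-n/2})$ evaluation points for each duality-based reformulation, but only $O(\log(1/\eps))$ for the KKT reformulation. If there is no such gain, all four costs are at most logarithmic.

If there is such a gain, branch-and-bound on the Wolfe or Mond--Weir reformulation needs $\Omega(\eps^{-r/2})$ boxes even with the exact convex envelope of each function, where $r$ is the rank of the derivative of the follower's response. For affine active constraints, a related bound covers branching on arbitrary convex sets, provided the primal and dual objectives are relaxed separately.
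\end{abstract}

\noindent\textbf{MSC:} 90C26, 90C30, 90C46, 90C60

\section{Introduction}

In a bilevel optimization problem, a leader minimizes over the graph of the solution mapping of a follower's problem. General-purpose solvers need this graph to be described by explicit constraints. For a convex lower level, the classical description uses the KKT conditions. It violates the Mangasarian--Fromovitz constraint qualification (MFCQ), and it can create artificial local minimizers, see \cite{DD}.

An alternative is to require primal feasibility, dual feasibility, and a vanishing duality gap. This has been proposed for the Lagrange dual in \cite{OA}, for the Wolfe dual in \cite{LLZZ}, and for the Mond--Weir dual in \cite{LLZ}, with encouraging computations. Dempe and Mehlitz \cite{DM} showed that all three reformulations can have artificial local minimizers and violate MFCQ, the latter under a mild condition in the Lagrange case. They concluded that these models behave much like the KKT reformulation in theory, and left open whether they are better in computations. For a related comparison of the KKT and value function reformulations, see \cite{ZZ}.

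We address this question for global solvers, which must prove a lower bound within $\eps$ of the optimal value. The failure of MFCQ cannot decide the matter, since the KKT reformulation shares it. We consider smooth instances with a strongly convex lower-level objective and a unique, nondegenerate solution that is interior with respect to the leader's bounds (Assumption~\ref{ass}). The outcome depends on whether the leader's gradient with respect to the follower's variable has a component tangent to the active constraints. If it has none, all four reformulations have certificates of size $O(\log(1/\eps))$. Otherwise, the KKT reformulation still has such certificates, and we prove three lower bounds for the others.
\begin{itemize}
\item Certificates based on evaluations and a strict bound on second derivatives have size $\Theta(\eps^{-n/2})$ for all three duality-based reformulations. With a bound on third derivatives the size is $\Theta(\eps^{-n/6})$, and a logarithmic bound returns at order four (Theorems~\ref{thm:upper} and~\ref{thm:eval}).
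\item For the Wolfe and Mond--Weir reformulations, branch-and-bound with the exact convex envelope of each function needs $\Omega(\eps^{-r/2})$ boxes, however they are chosen. Here $r$ is the rank of the derivative of the follower's response (Theorem~\ref{thm:box}).
\item If the two sides of the gap constraint are relaxed separately and the active constraints are affine, a similar bound holds for all three reformulations under branching on arbitrary convex sets. Its exponent is given by the inertia of the Hessian of the lower-level value function (Theorem~\ref{thm:split}).
\end{itemize}
These bounds hold for each instance satisfying the assumptions, not only in the worst case.

The accumulation of boxes near a minimizer is known as the cluster problem, see \cite{DK,Neu,WSB}. The closest earlier work is that of Kannan and Barton \cite{KB}, who estimate the number of boxes for constrained problems in terms of the convergence order of the bounding scheme. Our upper bounds follow the counting method of this literature, and the logarithmic bound for the KKT reformulation is what it leads one to expect. The contribution is the lower bounds and the resulting separation, which to our knowledge are new.

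Three further ideas come from elsewhere. It is known that a constraint on the follower's objective value has weaker calmness properties than the follower's optimality conditions, see \cite{HS}. Hiding a bump function between evaluation points is a standard device of information-based complexity \cite{NY}, used for instance-dependent certificates in \cite{BCG}. Counting points that cannot share a convex set underlies the hiding sets of \cite{KW} and the midpoint lemma of \cite{LVZ}.

Section~\ref{sec:prelim} defines the cost measures. Section~\ref{sec:problem} introduces the reformulations and studies their almost feasible points. Section~\ref{sec:main} contains the bounds, two examples marking their limits, and a comparison. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We fix the notation and then say what a solver has to produce in order to prove a lower bound.

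\subsection{Notation}

Norms of vectors are Euclidean, and derivatives carry the induced norms. The symbol $\nabla_2$ denotes the gradient with respect to the second block of variables. A function is smooth on a set if it is locally the restriction of a $C^\infty$ function. A box is a product of bounded intervals, which need not be closed.

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O$, $\Omega$, and $\Theta$, may depend on the instance and the parameters of the cost measure, but not on $\eps$. Asymptotic statements refer to $\eps\downarrow0$. We repeatedly use the following consequence of comparing volumes:
\begin{equation}\label{eq:cover}
\parbox{0.8\textwidth}{A ball of radius $\sqrt\eps$ in a $d$-dimensional affine space can be covered by sets of diameter at most $C\eps$ only if there are $\Omega(\eps^{-d/2})$ of them.}
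\end{equation}

\subsection{Certificates of global optimality}

Consider the problem
\begin{equation}\label{eq:R}\tag{R}
\min_w\{h_0(w)\mid w\in W,\ h_j(w)\le0,\ j=1,\dots,J\},
\end{equation}
where $W$ is a compact box with nonempty interior and all functions are smooth on $W$. An equation counts as two inequalities. Let $F^*$ be the optimal value, and put $\res(w):=\max\{0,h_1(w),\dots,h_J(w)\}$.

\subsubsection{Certificates based on evaluations}

Fix an integer $k\ge2$ and a number $H$ strictly larger than the norms of the $k$-th derivatives of $h_0,\dots,h_J$ on $W$. For a finite set $Q\subset W$, consider all problems of the form \eqref{eq:R} with smooth functions $\tilde h_0,\dots,\tilde h_J$ such that
\begin{itemize}
\item the $k$-th derivative of each $\tilde h_j$ has norm at most $H$ on $W$, and
\item $\tilde h_j$ and $h_j$ have the same Taylor polynomial of degree $k-1$ at each point of $Q$.
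\end{itemize}
We call $Q$ a \emph{certificate of order $k$} if all these problems have optimal value at least $F^*-\eps$. Let $N_k(\eps)$ be the least size of such a certificate.

Suppose that a deterministic solver learns about the functions only through such evaluations, and that its lower bounds are valid for all problems obeying the derivative bound. Then it needs at least $N_k(\eps)$ evaluations to report a bound of $F^*-\eps$ or better.

\subsubsection{Certificates based on convex relaxations}

For a convex set $S\subset W$, the convex envelope of a function $h$ on $S$ is
\[
h^S(w):=\inf\Bigl\{\sum_i\lambda_ih(w^i)\Bigm| w^i\in S,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iw^i=w\Bigr\},
\]
where the sums are finite. We call $S$ \emph{fathomed} if no $w\in S$ satisfies
\begin{equation}\label{eq:fathom}
h_0^S(w)<F^*-\eps,\qquad h_j^S(w)\le0\quad(j=1,\dots,J).
\end{equation}
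Let $\Nbox(\eps)$ be the least number of fathomed boxes covering $W$.

The envelope is the largest convex underestimator. Consider a branch-and-bound method with tolerance $\eps$ that uses feasible incumbents and replaces each function by a convex underestimator. Every box it discards is fathomed. If it tightens a variable bound by means of such a relaxation, the removed part is a fathomed box as well. Hence $\Nbox(\eps)$ is a lower bound on the number of discarded nodes plus tightenings, for every branching rule.

Convexifying all functions simultaneously can give stronger bounds. We call a box \emph{jointly fathomed} if it contains no points $w^i$ that satisfy, for some convex weights $\lambda_i$,
\begin{equation}\label{eq:joint}
\sum_i\lambda_ih_0(w^i)<F^*-\eps,\qquad \sum_i\lambda_ih_j(w^i)\le0\quad(j=1,\dots,J).
\end{equation}
Every fathomed box is jointly fathomed. So is every box on which the Lagrangian dual bound for \eqref{eq:R} is at least $F^*-\eps$. Let $\Njoint(\eps)\le\Nbox(\eps)$ be the least number of jointly fathomed boxes covering $W$.

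\section{The optimistic bilevel problem and four reformulations}\label{sec:problem}

Let $F,f\colon\R^n\times\R^m\to\R$ and $g\colon\R^n\times\R^m\to\R^p$ be smooth, where $n,m\ge1$ and $p\ge0$. Let $X\subset\R^n$ be a compact box with nonempty interior. The lower-level problem
\[
\min_y\{f(x,y)\mid g(x,y)\le0\}
\]
has optimal value $\varphi(x)$, solution set $\Psi(x)$, and Lagrangian $L(x,y,u):=f(x,y)+u^\top g(x,y)$. We study
\begin{equation}\label{eq:BP}\tag{BP}
\min_{x,y}\{F(x,y)\mid x\in X,\ y\in\Psi(x)\}
\end{equation}
under the following standing assumption.

\begin{assumption}\label{ass}
\begin{enumerate}
\item There is $\mu>0$ such that, for all $x\in X$, the function $f(x,\cdot)$ is $\mu$-strongly convex and the functions $g_i(x,\cdot)$ are convex.
\item Problem \eqref{eq:BP} has a unique global minimizer $(\bar x,\bar y)$, and $\bar x\in\operatorname{int}X$.
\item With $I:=\{i\mid g_i(\bar x,\bar y)=0\}$, the gradients $\nabla_2g_i(\bar x,\bar y)$, $i\in I$, are linearly independent, and the lower-level multiplier $\bar u$ satisfies $\bar u_i>0$ for $i\in I$.
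\item The function $\Phi(x):=F(x,\hat y(x))$ has a positive definite Hessian at $\bar x$, where $\hat y$ is the local solution mapping constructed next.
\end{enumerate}
\end{assumption}

Define $G(x,y,u):=\bigl(\nabla_2L(x,y,u),\,g_I(x,y),\,(u_i)_{i\notin I}\bigr)$. By (a) and (c), its Jacobian with respect to $(y,u)$ is nonsingular at $(\bar x,\bar y,\bar u)$. The implicit function theorem gives smooth mappings $\hat y,\hat u$ near $\bar x$ with $G(x,\hat y(x),\hat u(x))=0$ and
\begin{equation}\label{eq:IFT}
\norm{y-\hat y(x)}+\norm{u-\hat u(x)}\le C\norm{G(x,y,u)}
\end{equation}
near $(\bar x,\bar y,\bar u)$. For $x$ near $\bar x$, the pair $(\hat y(x),\hat u(x))$ satisfies the lower-level KKT conditions, so $\Psi(x)=\{\hat y(x)\}$. With $F^*:=F(\bar x,\bar y)$, parts (b) and (d) yield
\begin{equation}\label{eq:growth}
c\norm{x-\bar x}^2\le\Phi(x)-F^*\le C\norm{x-\bar x}^2
\end{equation}
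near $\bar x$.

Global solvers need bounded variables. We fix a compact box $Y$ with $\bar y\in\operatorname{int}Y$ and put $U:=[0,M]^p$, where $M>0$ exceeds every $\bar u_i$. For $(x,u)\in X\times U$, the function $L(x,\cdot,u)$ has a unique minimizer, which depends smoothly on $(x,u)$ by the implicit function theorem. Thus $\psi(x,u):=\min_zL(x,z,u)$ is smooth on $X\times U$.

Each of the four reformulations from \cite{DM} minimizes $F(x,y)$ subject to $g(x,y)\le0$ and the following constraints:
\begin{align}
&u^\top g(x,y)=0,\quad \nabla_2L(x,y,u)=0,\label{KKT}\tag{KKT}\\
&f(x,y)-\psi(x,u)\le0,\label{LD}\tag{LD}\\
&f(x,y)-L(x,z,u)\le0,\quad \nabla_2L(x,z,u)=0,\label{WD}\tag{WD}\\
&f(x,y)-f(x,z)\le0,\quad -u^\top g(x,z)\le0,\quad \nabla_2L(x,z,u)=0.\label{MWD}\tag{MWD}
\end{align}
We regard them as instances of \eqref{eq:R}. In the first two, $w=(x,y,u)$ and $W=X\times Y\times U$. In the last two, $w=(x,y,z,u)$ and $W=X\times Y\times Y\times U$. For $x$ near $\bar x$, let $\hat w(x)\in W$ be the feasible point with $y=\hat y(x)$, $u=\hat u(x)$, and, where present, $z=\hat y(x)$.

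The first constraint listed for \eqref{LD}, \eqref{WD}, and \eqref{MWD} is the \emph{gap constraint}. We write it as
\[
\gamma(w):=f(x,y)-D(w)\le0,
\]
where $D$ is the respective dual objective. A natural way to relax it is to underestimate $f$ and overestimate $D$ separately. Let $\Nsplit(\eps)$ be the least number of \emph{arbitrary convex sets} that cover $W$ and are fathomed when $\gamma^S$ is replaced by $f^S+(-D)^S$ in \eqref{eq:fathom}. For \eqref{KKT}, no replacement is made.

The condition that decides the cost of certification is
\begin{equation}\label{eq:T}\tag{T}
\exists v\in\R^m\colon\qquad \nabla_2g_i(\bar x,\bar y)^\top v=0\quad(i\in I),\qquad \nabla_2F(\bar x,\bar y)^\top v<0.
\end{equation}
It fails exactly when $\nabla_2F(\bar x,\bar y)$ lies in the span of the active gradients. This span is a proper subspace whenever $|I|<m$.

The first lemma bounds what can be gained by violating the constraints slightly.

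\begin{lemma}\label{lem:error}
Fix one of the four reformulations. Put $\theta:=1$ if it is \eqref{KKT} or if \eqref{eq:T} fails, and $\theta:=1/2$ otherwise.
\begin{enumerate}
\item Its only global minimizer is $\bar w:=\hat w(\bar x)$, with value $F^*$.
\item There is a neighborhood $V$ of $\bar w$ such that, whenever $w\in V\cap W$ and $\res(w)\le t\le1$,
\[
\norm{w-\hat w(x)}\le C\sqrt t,\qquad F(x,y)\ge F^*+c\norm{x-\bar x}^2-Ct^\theta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w\in W$ and $\res(w)\le t\le1$. For \eqref{KKT}, put $z:=y$. For \eqref{LD}, let $z$ minimize $L(x,\cdot,u)$. In all four cases, $z$ lies in a fixed compact set and
\[
g_i(x,y)\le t\quad(i=1,\dots,p),\qquad f(x,y)-L(x,z,u)\le2t,\qquad \norm{\nabla_2L(x,z,u)}\le\sqrt m\,t.
\]
Strong convexity of $L(x,\cdot,u)$ gives
\[
f(x,y)-L(x,z,u)\ge\nabla_2L(x,z,u)^\top(y-z)+\frac\mu2\norm{y-z}^2-\sum_{i=1}^pu_ig_i(x,y).
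\]
The first term on the right is at least $-Ct$, and $-u_ig_i(x,y)\ge-Mt$ for each $i$. Hence
\begin{equation}\label{eq:basic}
\norm{y-z}\le C\sqrt t,\qquad |u_ig_i(x,y)|\le Ct\quad(i=1,\dots,p).
\end{equation}
For $t=0$, this shows that $z=y$ and that $y\in\Psi(x)$ with multiplier $u$. Assertion (a) now follows from the uniqueness of $(\bar x,\bar y)$ and $\bar u$.

Near $\bar w$, the numbers $u_i$ for $i\in I$ and $|g_i(x,y)|$ for $i\notin I$ are bounded away from zero. Thus \eqref{eq:basic} yields
\[
\norm{g_I(x,y)}\le Ct,\qquad \norm{G(x,y,u)}\le C(t+\norm{y-z}).
\]
By \eqref{eq:IFT} and \eqref{eq:growth}, we obtain the first estimate in (b), and the second with $\theta=1/2$. For \eqref{KKT} we have $z=y$, so $\norm{y-\hat y(x)}\le Ct$ and the second estimate holds with $\theta=1$.

If \eqref{eq:T} fails, there is a vector $a$ such that $\tilde F:=F-a^\top g_I$ satisfies $\nabla_2\tilde F(\bar x,\bar y)=0$. Then $\tilde F(x,\hat y(x))=\Phi(x)$ and $\norm{\nabla_2\tilde F(x,\hat y(x))}\le C\norm{x-\bar x}$. Taylor's formula gives
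\[
F(x,y)\ge\tilde F(x,y)-Ct\ge\Phi(x)-C\norm{x-\bar x}\sqrt t-Ct.
\]
Young's inequality and \eqref{eq:growth} give the claim with $\theta=1$.
\end{proof}

Under \eqref{eq:T}, a square-root gain is available over the whole ball
\[
X_\eps:=\{x\in\R^n\mid\norm{x-\bar x}\le\sqrt\eps\}.
\]
To show this, we note that for $x$ near $\bar x$ and $y\in Y$ with $g_I(x,y)=0$, we have $f(x,y)=L(x,y,\hat u(x))$. Since $\hat y(x)$ minimizes $L(x,\cdot,\hat u(x))$ with value $\varphi(x)$, such points satisfy
\begin{equation}\label{eq:quad}
\frac\mu2\norm{y-\hat y(x)}^2\le f(x,y)-\varphi(x)\le C\norm{y-\hat y(x)}^2.
\end{equation}

\begin{lemma}\label{lem:test}
Let \eqref{eq:T} hold. There is $K>0$ such that, for all small $\eps$ and all $x\in X_\eps$, some $y=y_\eps(x)\in Y$ satisfies
\begin{gather*}
g(x,y)\le0,\qquad g_I(x,y)=0,\qquad \norm{y-\hat y(x)}\le C\eps,\\
F(x,y)\le F^*-2\eps,\qquad f(x,y)\le\varphi(x)+K\eps^2.
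\end{gather*}
Let $w_\eps(x)$ be $\hat w(x)$ with its $y$-component replaced by $y_\eps(x)$. For each of \eqref{LD}, \eqref{WD}, and \eqref{MWD}, this point satisfies all constraints other than the gap constraint, and
\[
D(w_\eps(x))=\varphi(x),\qquad \gamma(w_\eps(x))\le K\eps^2.
\]
\end{lemma}

\begin{proof}
Take $v$ from \eqref{eq:T}, and let $P$ be the matrix with columns $\nabla_2g_i(\bar x,\bar y)$, $i\in I$. As $P^\top P$ is nonsingular, the equation
\[
g_I(x,\hat y(x)+\eta v+P\alpha)=0
\]
has a smooth solution $\alpha(x,\eta)$ near $(\bar x,0)$ with $\alpha(x,0)=0$. From $P^\top v=0$ we get $\partial_\eta\alpha(\bar x,0)=0$. If $I=\emptyset$, the term $P\alpha$ is absent.

The point $y(x,\eta):=\hat y(x)+\eta v+P\alpha(x,\eta)$ therefore satisfies $y(x,0)=\hat y(x)$ and $\partial_\eta y(\bar x,0)=v$. By \eqref{eq:T} and \eqref{eq:growth}, for small $\eps$, $x\in X_\eps$, and small $\eta\ge0$,
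\[
F(x,y(x,\eta))\le\Phi(x)-c\eta\le F^*+C\eps-c\eta.
\]
Choose $\eta:=(C+2)\eps/c$ and $y_\eps(x):=y(x,\eta)$. The inactive constraints and the inclusion in $Y$ hold by continuity, and \eqref{eq:quad} gives the bound on $f$. Finally, $D$ and the dual constraints do not depend on $y$, and $D(\hat w(x))=\varphi(x)$.
\end{proof}

\section{The cost of certifying global optimality}\label{sec:main}

We first derive upper bounds. The lower bounds then follow by showing that one evaluation, or one fathomed set, can rule out only a small part of the family $\{w_\eps(x)\mid x\in X_\eps\}$.

\subsection{Upper bounds by bisection}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item For \eqref{KKT}, the numbers $\Nbox(\eps)$, $\Nsplit(\eps)$, and $N_k(\eps)$, $k\ge2$, are $O(\log(1/\eps))$. If \eqref{eq:T} fails, the same holds for \eqref{LD}, \eqref{WD}, and \eqref{MWD}.
\item For \eqref{LD}, \eqref{WD}, and \eqref{MWD}, the numbers $\Nbox(\eps)$, $\Nsplit(\eps)$, and $N_2(\eps)$ are $O(\eps^{-n/2})$. Moreover, $N_3(\eps)=O(\eps^{-n/6})$ and $N_k(\eps)=O(\log(1/\eps))$ for $k\ge4$.
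\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k\ge2$ and $\tau>0$. Call a closed box of diameter $\delta$ \emph{critical} if it contains a point $w$, called a witness, with
\[
\res(w)\le\tau\delta^k,\qquad F(x,y)\le F^*-\eps+\tau\delta^k.
\]
Starting from $W$, repeatedly bisect all edges of every critical box. The boxes of level $\ell$ have diameter $\delta=2^{-\ell}\operatorname{diam}W$ and belong to a grid whose edges have length at least $c\delta$.

By compactness and Lemma~\ref{lem:error}(a), there is a level $\ell_0$, independent of $\eps$, from which on all witnesses lie in $V$, $\delta\le1$, and $\tau\delta^k\le1$. The earlier levels contain $O(1)$ boxes. At the later ones, Lemma~\ref{lem:error}(b) shows that each witness satisfies
\begin{equation}\label{eq:witness}
c\norm{x-\bar x}^2+\eps\le C\delta^{k\theta},\qquad \norm{w-\hat w(x)}\le C\delta^{k/2}\le C\delta.
\end{equation}
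The first estimate confines the $x$-components of the witnesses to $O(1+\delta^{n(k\theta/2-1)})$ cells of the grid on $X$. Since $\hat w$ is Lipschitz continuous near $\bar x$, the second shows that only $O(1)$ critical boxes lie over each of these cells.

The first estimate also forces $\delta\ge c\eps^{1/(k\theta)}$, so the process stops after $O(\log(1/\eps))$ levels. Each critical box has a fixed number of children. Summing over the levels, the number of final boxes is
\[
O(\log(1/\eps))\quad\text{if }k\theta\ge2,\qquad
O\bigl(\eps^{-n(2/k-1/2)}\bigr)\quad\text{if }\theta=\tfrac12,\ k\in\{2,3\}.
\]
The final boxes cover $W$ and are not critical.

To bound $N_k$, take $\tau:=H$ and let $Q$ consist of the centers of the final boxes. For functions $\tilde h_j$ as in the definition of a certificate, Taylor's formula gives $|\tilde h_j-h_j|\le2H\delta^k/k!\le\tau\delta^k$ on a final box of diameter $\delta$. A feasible point of the perturbed problem with value below $F^*-\eps$ would thus be a witness. Hence $Q$ is a certificate.

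To bound $\Nbox$ and $\Nsplit$, take $k=2$ and let $\tau$ bound the Hessians on $W$ of all $h_j$, of $f$, and, where present, of $D$. For each such function $h$ and each box $B$ of diameter $\delta$, Taylor expansion at $w$ gives $h^B(w)\ge h(w)-\tau\delta^2/2$. A point satisfying \eqref{eq:fathom}, with or without splitting, would again be a witness. So all final boxes are fathomed in both senses.
\end{proof}

\subsection{Lower bounds for certificates based on evaluations}

The exponents for $N_2$ and $N_3$ cannot be lowered on any instance satisfying \eqref{eq:T}.

\begin{theorem}\label{thm:eval}
Let \eqref{eq:T} hold. For each of \eqref{LD}, \eqref{WD}, and \eqref{MWD},
\[
N_2(\eps)=\Theta(\eps^{-n/2}),\qquad N_3(\eps)=\Theta(\eps^{-n/6}).
\]
\end{theorem}

\begin{proof}
Only the lower bounds remain. Let $k\in\{2,3\}$. Fix a smooth function $\beta\colon\R^n\to\R$ with $\beta(0)=1$ and support in the open unit ball. Put $\sigma:=\kappa\eps^{2/k}$ and, for $x'\in X_\eps$, define
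\[
\tilde\gamma(w):=\gamma(w)-K\eps^2\beta\bigl((x-x')/\sigma\bigr).
\]
The $k$-th derivative of $\tilde\gamma-\gamma$ has norm at most $C\kappa^{-k}$. Since $H$ is a strict bound, we can fix $\kappa$, independently of $\eps$ and $x'$, so that $\tilde\gamma$ obeys it as well.

Replace $\gamma$ by $\tilde\gamma$ and keep all other functions. By Lemma~\ref{lem:test}, the point $w_\eps(x')$ becomes feasible and has value at most $F^*-2\eps$. If no point of $Q$ had its $x$-component within distance $\sigma$ of $x'$, the two problems would agree near $Q$, and $Q$ would not be a certificate. So, for every certificate $Q$, the ball $X_\eps$ is covered by $|Q|$ balls of radius $\sigma$. This gives
\[
|Q|\ge(\sqrt\eps/\sigma)^n=\kappa^{-n}\eps^{-n(2/k-1/2)}.\qedhere
\]
\end{proof}

As the two problems agree near $Q$, the lower bounds persist if each evaluation returns derivatives of all orders.

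\subsection{Lower bounds for branching on boxes}

A solver that has formulas for the functions knows more than their values at finitely many points. For the Wolfe and Mond--Weir reformulations, a polynomial lower bound survives even if it computes exact envelopes. The reason is that $\gamma$ is strongly concave in $z$. Put
\[
r:=\operatorname{rank}\hat y'(\bar x).
\]

\begin{theorem}\label{thm:box}
Let \eqref{eq:T} hold, and consider \eqref{WD} or \eqref{MWD}.
\begin{enumerate}
\item We have $\Nbox(\eps)=\Omega(\eps^{-r/2})$. In particular, $\Nbox(\eps)=\Theta(\eps^{-n/2})$ if $r=n$.
\item Suppose that $f(x,y)=f_1(y)+b(x)^\top y$ and $g(x,y)=Ay-a$, with smooth $f_1,b$ and constant $A,a$. Then $\Njoint(\eps)=\Omega(\eps^{-r/2})$ as well.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an $r$-dimensional subspace $E\subset\R^n$ on which $\hat y'(\bar x)$ is injective, and put $E_\eps:=X_\eps\cap(\bar x+E)$. For small $\eps$,
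\begin{equation}\label{eq:inj}
\norm{\hat y(x^1)-\hat y(x^2)}\ge c\norm{x^1-x^2}\qquad(x^1,x^2\in E_\eps).
\end{equation}

(a) Let a fathomed box $B$ contain $w=w_\eps(x)$, and let $Z\subset\R^m$ be its $z$-factor. For $z=\hat y(x)$, let $d_j$ be the distance from $z_j$ to the nearer endpoint of the $j$-th interval of $Z$. Then $\norm d$ is the distance from $z$ to the nearest vertex of the closure of $Z$.

For $\lambda\in(0,1)$, replacing $z$ by $z\pm\lambda d$ gives two points of $B$ with midpoint $w$. In both reformulations, $\gamma$ is $\mu$-strongly concave in $z$. Therefore
\[
\gamma^B(w)\le\gamma(w)-\frac\mu2\lambda^2\norm d^2\le K\eps^2-\frac\mu2\lambda^2\norm d^2.
\]
By Lemma~\ref{lem:test}, the point $w$ satisfies all other inequalities in \eqref{eq:fathom}. Since $B$ is fathomed, $\gamma^B(w)>0$. Letting $\lambda\uparrow1$, we obtain $\norm d\le\sqrt{2K/\mu}\,\eps$.

Thus $\hat y(x)$ lies within distance $C\eps$ of one of at most $2^m$ vertices. By \eqref{eq:inj}, the set $\{x\in E_\eps\mid w_\eps(x)\in B\}$ is covered by $2^m$ sets of diameter at most $C\eps$. The claim follows from \eqref{eq:cover} and Theorem~\ref{thm:upper}.

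(b) Let a jointly fathomed box contain $w_\eps(x^i)=(x^i,y^i,z^i,u^i)$ for $x^1,x^2\in E_\eps$. Being a product set, it also contains
\[
(x^1,y^1,z^2,u^1)\qquad\text{and}\qquad(x^2,y^2,z^1,u^2).
\]
We test \eqref{eq:joint} with these two points and equal weights. Both have objective value at most $F^*-2\eps$ and satisfy $g(x,y)\le0$. The expression
\[
\nabla_2L(x,z,u)=\nabla f_1(z)+b(x)+A^\top u
\]
is the sum of a function of $z$ and a function of $(x,u)$. Its average is therefore unchanged by the exchange of $z^1$ and $z^2$, and equals zero.

As $g$ does not depend on $x$, both points satisfy $g_I(x,z)=0$ and hence $u^\top g(x,z)=0$. So $D=f(x,z)$ at both points, and \eqref{eq:quad} shows that each has
\[
\gamma\le K\eps^2-\frac\mu2\norm{z^1-z^2}^2.
\]
The right-hand side must be positive, since otherwise \eqref{eq:joint} would hold. By \eqref{eq:inj}, $\norm{x^1-x^2}\le C\eps$, and \eqref{eq:cover} applies.
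\end{proof}

In terms of $\Nbox$, these two reformulations are no better than \eqref{KKT} at any accuracy, whether or not \eqref{eq:T} holds.

\begin{proposition}\label{prop:dom}
For every $\eps>0$, the number $\Nbox(\eps)$ for \eqref{KKT} is at most the corresponding number for \eqref{WD}, and at most that for \eqref{MWD}.
\end{proposition}

\begin{proof}
Put $\iota(x,y,u):=(x,y,y,u)$. For a box $B$, the set $B':=\iota^{-1}(B)$ is a box or empty. Since $\iota$ is linear, $h^B\circ\iota\le(h\circ\iota)^{B'}$ on $B'$ for every function $h$. Composition with $\iota$ preserves the objective, and it turns each constraint function of \eqref{WD} or \eqref{MWD} into zero or a constraint function of \eqref{KKT}. Hence $B'$ is fathomed whenever $B$ is, and the preimages of a cover form a cover.
\end{proof}

\subsection{Lower bounds for branching on convex sets}

The preceding lower bounds use the product structure of boxes. If the primal and dual objectives are relaxed separately, this structure is not needed, and the Lagrange dual reformulation is affected too. Let $s_-$ and $s_+$ be the numbers of negative and positive eigenvalues of $\nabla^2\varphi(\bar x)$, counted with multiplicity.

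\begin{theorem}\label{thm:split}
Let \eqref{eq:T} hold.
\begin{enumerate}
\item For \eqref{LD} and \eqref{WD}, we have $\Nsplit(\eps)=\Omega(\eps^{-s_-/2})$.
\item Let the functions $g_i$, $i\in I$, be affine in $(x,y)$. Then, for \eqref{LD}, \eqref{WD}, and \eqref{MWD},
\[
\Nsplit(\eps)=\Omega\bigl(\eps^{-\max\{s_-,s_+\}/2}\bigr).
\]
If, in addition, $\nabla^2\varphi(\bar x)$ is definite, then $\Nsplit(\eps)=\Theta(\eps^{-n/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be a subspace on which $\nabla^2\varphi(\bar x)$ is definite. In (a), choose it of dimension $s_-$ with the form negative definite. In (b), choose it of dimension $\max\{s_-,s_+\}$.

Let a convex set $S$ be fathomed in the split sense and contain $w^i:=w_\eps(x^i)$ for $x^1,x^2\in X_\eps\cap(\bar x+E)$. Put $\rho:=\norm{x^1-x^2}$, so that $\rho^2\le4\eps$. By \eqref{eq:cover} and Theorem~\ref{thm:upper}, it suffices to prove $\rho\le C\eps$.

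Let $w^0:=(w^1+w^2)/2\in S$, and mark its components by the superscript $0$. The envelope of a function at $w^0$ is at most its value at $w^0$, and also at most the average of its values at $w^1$ and $w^2$. By the latter bound and Lemma~\ref{lem:test}, all inequalities in \eqref{eq:fathom} other than the gap constraint hold at $w^0$. Consequently,
\begin{equation}\label{eq:positive}
f^S(w^0)+(-D)^S(w^0)>0.
\end{equation}
Put $\varphi_{\mathrm{av}}:=(\varphi(x^1)+\varphi(x^2))/2$.

Suppose first that $\nabla^2\varphi(\bar x)$ is negative definite on $E$. Then $\varphi_{\mathrm{av}}\le\varphi(x^0)-c\rho^2$ for small $\eps$. We have $u^0\ge0$, $u^0_i=0$ for $i\notin I$, and $\norm{u^0-\hat u(x^0)}\le C\rho^2\le C\eps$. It follows that
\[
L(x^0,\hat y(x^0),u^0)=\varphi(x^0),\qquad \norm{\nabla_2L(x^0,\hat y(x^0),u^0)}\le C\eps.
\]
Strong convexity now yields $\psi(x^0,u^0)\ge\varphi(x^0)-C\eps^2$.

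For \eqref{LD} and \eqref{WD}, we have $D(w^0)\ge\psi(x^0,u^0)$. This also holds for \eqref{MWD} in case (b), because then $g_I(x^0,z^0)=0$ and so $f(x^0,z^0)=L(x^0,z^0,u^0)$. Bounding $f^S$ by the average and $(-D)^S$ by the value at $w^0$, we obtain from \eqref{eq:positive}
\[
0<\varphi_{\mathrm{av}}+K\eps^2-D(w^0)\le C\eps^2-c\rho^2.
\]

Suppose next that $\nabla^2\varphi(\bar x)$ is positive definite on $E$, which we need only in case (b). Then $\varphi(x^0)\le\varphi_{\mathrm{av}}-c\rho^2$. Moreover, $g_I(x^0,y^0)=0$ and $\norm{y^0-\hat y(x^0)}\le C(\eps+\rho^2)\le C\eps$. By \eqref{eq:quad}, $f(x^0,y^0)\le\varphi(x^0)+C\eps^2$. This time we bound $f^S$ by the value at $w^0$ and $(-D)^S$ by the average:
\[
0<f(x^0,y^0)-\varphi_{\mathrm{av}}\le C\eps^2-c\rho^2.
\]
In both situations, $\rho\le C\eps$.
\end{proof}

In pricing models, $f$ is often affine in $x$ and $g$ is independent of $x$. Differentiating $G(x,\hat y(x),\hat u(x))=0$ then gives
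\[
\nabla^2\varphi(\bar x)=-\hat y'(\bar x)^\top\nabla^2_{2,2}L(\bar x,\bar y,\bar u)\,\hat y'(\bar x).
\]
For this class $s_-=r$, so the exponents in Theorems~\ref{thm:box} and~\ref{thm:split} agree.

The next example makes the constants explicit. It also shows that the restrictions on the reformulation and on the solver in these two theorems cannot simply be dropped.

\begin{example}\label{ex:one}
Let $m=n$, $p=0$, $X=[-1,1]^n$, $Y=[-2,2]^n$, and
\[
f(x,y)=\tfrac12\norm y^2-x^\top y,\qquad F(x,y)=\tfrac12\norm x^2+\sum_{i=1}^n(y_i-x_i).
\]
Then $\hat y(x)=x$, $\varphi(x)=-\frac12\norm x^2$, and $F^*=0$. Assumption~\ref{ass} and \eqref{eq:T} hold. Problem \eqref{KKT} is a convex quadratic program, so it has $\Nbox(\eps)=1$. We claim that, for all $\eps\in(0,1/2]$,
\begin{equation}\label{eq:explicit}
\Bigl(\frac n{2\eps}\Bigr)^{n/2}
\end{equation}
is a lower bound on $\Njoint(\eps)$ and $\Nbox(\eps)$ for \eqref{WD} and \eqref{MWD}, and on $\Nsplit(\eps)$ for all three duality-based reformulations. For $n=10$ and $\eps=10^{-3}$, it exceeds $3\cdot10^{18}$.

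For $\norm x<\sqrt{2\eps}$, take $y_i=x_i-2\eps/n$ and, where present, $z=x$. These points lie in $W$ and satisfy $F<-\eps$ and $\gamma=2\eps^2/n$. Consider two of them whose $x$-components have distance $\rho$. Exchanging their $z$-components gives $\gamma=2\eps^2/n-\rho^2/2$. At their midpoint, the split relaxation of the gap is at most $2\eps^2/n-\rho^2/8$. As in the proofs above, they can belong to the same member of a cover only if $\rho\le4\eps/\sqrt n$. By the isodiametric inequality, each member accounts for at most the volume of a ball of radius $2\eps/\sqrt n$ in $x$-space. Comparison with the ball of radius $\sqrt{2\eps}$ proves \eqref{eq:explicit}.

For \eqref{LD}, the function $\gamma=\frac12\norm{y-x}^2$ is convex, so $\Nbox(\eps)=1$. Hence Theorem~\ref{thm:box} does not extend to \eqref{LD}.

Finally, allow both arbitrary convex sets and the unsplit envelope in \eqref{WD}. The parts of $W$ where $z_i>x_i$ or $z_i<x_i$ are fathomed by the linear equation $z=x$. The remaining part is fathomed because $\gamma=\frac12\norm{y-x}^2$ there. Thus $2n+1$ sets suffice for every $\eps$, and the polynomial lower bounds do not extend to solvers that have both freedoms.
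\end{example}

\subsection{A short comparison}

Table~\ref{tab} collects the results for instances satisfying Assumption~\ref{ass} and \eqref{eq:T}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\toprule
& \eqref{KKT} & \eqref{LD} & \eqref{WD}, \eqref{MWD}\\
\midrule
$N_2$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-n/2})$ & $\Theta(\eps^{-n/2})$\\
$N_3$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-n/6})$ & $\Theta(\eps^{-n/6})$\\
$N_k$, $k\ge4$ & $O(\log(1/\eps))$ & $O(\log(1/\eps))$ & $O(\log(1/\eps))$\\
\midrule
$\Nbox$ & $O(\log(1/\eps))$ & can equal $1$ & $\Theta(\eps^{-n/2})$\\
$\Nsplit$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-n/2})$ & $\Theta(\eps^{-n/2})$\\
\bottomrule
\end{tabular}
\caption{Cost of certifying accuracy $\eps$. The row for $\Nbox$ assumes $r=n$. The row for $\Nsplit$ assumes affine active constraints and a definite $\nabla^2\varphi(\bar x)$.}
\label{tab}
\end{table}

Relaxing the gap constraint to $\gamma\le t$ with $t>0$ is a common remedy for the failure of MFCQ. It does not avoid our lower bounds, because a certificate or cover proving the bound $F^*-\eps$ for the relaxed problem also proves it for the unrelaxed one.

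Unlike the other two, the Lagrange dual reformulation can be much better than \eqref{KKT} in terms of $\Nbox$. It may be a convex program when \eqref{KKT} contains nonlinear equations.

\begin{example}\label{ex:two}
Keep $m,p,X,Y$ from Example~\ref{ex:one}. Put $q(t):=t^2/2+t^3/6+t^4/24$, so that $q''\ge1/2$ and $q(0)=q'(0)=0$. Let
\[
f(x,y)=\sum_{i=1}^nq(y_i-x_i),\qquad F(x,y)=\frac{\norm{x+y}^2}{512}+\sum_{i=1}^n(y_i-x_i).
\]
Assumption~\ref{ass} holds with $F^*=0$. Since $\psi=0$ and both $f$ and $F$ are convex, \eqref{LD} has $\Nbox(\eps)=\Nsplit(\eps)=1$. We show that \eqref{KKT} has $\Nbox(\eps)\ge2^n$ for $\eps\le n/128$. By Proposition~\ref{prop:dom}, the same then holds for \eqref{WD} and \eqref{MWD}.

For a fathomed box $B$, consider the box $\{x\mid(x,x)\in B\}\subset X$. Suppose that it has positive volume, center $x^0$, and edge lengths $\ell_i\le2$. Then $(x^0-t/2,x^0+t/2)\in B$ whenever $|t_i|<\ell_i$ for all $i$.

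Choose $t_i=-\eta_i$ with $\eta_i:=\ell_i^2/64\le1/16$. We have $-\eta_i\le q'(-\eta_i)\le0$ and $\eta_i+\ell_i/4<\ell_i$. As $q'$ is cubic,
\[
\tfrac12\bigl(q'(-\eta_i+\ell_i/4)+q'(-\eta_i-\ell_i/4)\bigr)=q'(-\eta_i)+2\eta_i(1-\eta_i)>0.
\]
Hence the envelopes of all constraint functions $\pm q'(y_i-x_i)$ are nonpositive at the chosen point. Its objective value is at most $n/128-\sum_i\ell_i^2/64$, and this must be at least $-\eps$. Thus $\sum_i\ell_i^2\le n$, which implies $\prod_i\ell_i\le1$. Since $X$ has volume $2^n$, the claim follows.
\end{example}

\section{Conclusions}\label{sec:concl}

The four reformulations share the qualitative defects identified in \cite{DM}, but they differ in the cost of proving global optimality. Under Assumption~\ref{ass} and condition \eqref{eq:T}, second-order certificates have at most logarithmic size for the KKT reformulation and size of exact order $\eps^{-n/2}$ for the duality-based ones. Polynomial lower bounds persist in two models of branch-and-bound with exact envelopes, under the stated rank and curvature conditions. In terms of fathomed boxes, the Wolfe and Mond--Weir reformulations never improve on the KKT reformulation, whereas the Lagrange dual reformulation can do so by a factor exponential in the dimension.

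These results do not concern local solvers. They also do not cover methods that derive new constraints, such as the equation $z=y$, which would return the Wolfe and Mond--Weir models to the KKT reformulation. For $r<n$, we have only placed the growth of $\Nbox$ for these two models between $\eps^{-r/2}$ and $\eps^{-n/2}$. Its exact order remains open, as does the cost at solutions without strict complementarity.

\end{document}
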